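# Langevin viscosity approximation methods for quasi-nonexpansive mappings and reflected diffusions in closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the general viscosity approximation method in a separable Hilbert space when each step receives Gaussian noise with covariance $\alpha_nQ$, where $\alpha_n$ is the step size and $Q$ has finite trace. The mapping $T$ is Borel and quasi-nonexpansive, with $I-T$ demiclosed at $0$. No error bound is assumed. We first show that every closed convex set carries a unique reflected diffusion, defined by an Itô inequality, for each Lipschitz drift, additive trace-class noise and initial value with finite fourth moment. For a Lipschitz, strongly monotone steering operator, the iterates follow this diffusion in $C=\mathrm{Fix}(T)$. The asymptotic mean-square error has a sharp bound, proportional to the variance of the noise normal to the affine hull of $C$. The laws of the iterates have one common limit, for all such $T$ and all admissible parameters, if and only if this variance is zero or $C$ is an affine subspace of finite codimension. For split equality problems satisfying a qualification condition, the error vanishes for every $Q$. In finite dimensions we apply the results to the sampling of Gibbs measures.

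**MSC:** 47H09; 47J25; 60H15; 65C05

**Keywords:** Viscosity approximation; Quasi-nonexpansive mappings; Stochastic variational inequalities; Langevin algorithms; Split equality problems

## 1 Introduction

Let $H$ be a separable real Hilbert space. A mapping $T:H\to H$ with nonempty fixed point set $\mathrm{Fix}(T)$ is *quasi-nonexpansive* when $\|Tx-c\|\le\|x-c\|$ for $x\in H$ and $c\in\mathrm{Fix}(T)$. In that case $\mathrm{Fix}(T)$ is closed and convex. We call $T$ *admissible* if it is Borel measurable and quasi-nonexpansive and $I-T$ is demiclosed at $0$. The last condition means that $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $Tx=x$.

Viscosity approximation of fixed points goes back to Moudafi [1]. Versions for quasi-nonexpansive mappings are due to Yamada and Ogura [2], Maingé [3], and Tian and Jin [4]. In [5], Liu, Chen and Xiao studied the method

$$v_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n. \tag{1.1}$$

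Under their hypotheses $f$ and $F$ are Lipschitz and $B=\mu F-f$ is strongly monotone. We call parameters $\alpha_n,\beta_n\in(0,1)$ *admissible* if

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \liminf_n\beta_n(1-\beta_n)>0. \tag{1.2}$$

(The last condition is printed with $\limsup$ in [5], but the step leading to (3.8) there needs $\liminf$.) The iterates then converge strongly to the point $p\in C=\mathrm{Fix}(T)$ with

$$\langle Bp,c-p\rangle\ge0,\quad\forall c\in C. \tag{1.3}$$

Thus the limit depends on $T$ only through $C$, and any admissible mapping can replace the metric projection $P_C$.

The main application in [5] is the split equality fixed point problem of Moudafi and Al-Shemas [6], which extends the split feasibility problem of Censor and Elfving [7]:

$$\text{find }x_1\in\mathrm{Fix}(T_1),\ x_2\in\mathrm{Fix}(T_2)\ \text{ with }\ A_1x_1=A_2x_2. \tag{1.4}$$

To obtain a distribution of solutions instead of a single one, one adds noise of size $\sqrt{\alpha_n}$. In $\mathbb R^d$, for $C$ with nonempty interior, the projected iteration then approximates the reflected diffusion of Tanaka [8]; see Cépa [9] and Słomiński [10]. In [11], Bubeck, Eldan and Lehec used it to sample log-concave measures, and Lamperski [12] treated nonconvex potentials. These methods require $P_C$, as do the penalized dynamics in [13, 14].

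In infinite dimensions the limiting process itself is a difficulty. The constructions known to us use interiority or compatibility conditions [15, 16], a smooth boundary [17], the order structure of a function space [18], or reversibility with respect to a log-concave measure [19]. We know of none that covers every closed convex set and every trace-class covariance.

In this paper we ask whether the limit still depends only on $C$ for the *Langevin viscosity method*

$$\begin{aligned}v_n&=\beta_nx_n+(1-\beta_n)Tx_n,\\ x_{n+1}&=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n+W_{t_{n+1}}-W_{t_n}.\end{aligned} \tag{1.5}$$

Here $x_0\in H$, $t_n=\sum_{k<n}\alpha_k$, and $W$ is a Wiener process with trace-class covariance $Q$. Let $q^\perp$ be the trace of $Q$ on $(C-C)^\perp$. We prove the following.

- The equation $dY+BY\,dt+N_C(Y)\,dt\ni dW$, where $N_C$ is the normal cone, is well posed in the sense of Definition 3.1 for every closed convex $C$ and Lipschitz $B$ (Theorem 3.6).
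- For admissible $T$ and parameters, Lipschitz $f,F$, and $m$-strongly monotone $B$,
$$\limsup_n\mathbb E\|x_n-Y_{t_n}\|^2\le\frac{q^\perp}{2m},$$
and the constant is optimal (Theorem 4.2 and Remark 4.4).
- In that setting, the laws of $x_n$ have a limit independent of $T$ and the parameters exactly when $q^\perp=0$ or $C$ is affine of finite codimension (Theorem 4.5).
- For problem (1.4), a qualification condition makes the error zero even when $q^\perp>0$ (Theorem 5.1).

We obtain no rates of convergence for (1.5).

Defining solutions by inequalities against constant points, and comparing two solutions by testing each with the other, is an idea of Bénilan [20]. With noise, each of the two inequalities contributes an Itô term. We cancel these terms using the fact that the reflection has bounded variation in each direction of $C-C$, without any bound on its variation in norm. Drift induced by noise transverse to a smooth manifold of equilibria was studied by Katzenberger [21]; see also [22] for constrained Langevin dynamics. Theorem 4.3 exhibits such drifts for quasi-nonexpansive mappings.

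## 2 Preliminaries

Throughout, $C\subset H$ is nonempty, closed and convex, and $L$ is the closed linear span of $C-C$. Let $P$ be the orthogonal projection onto $L$, and let $P^\perp=I-P$. Put $z(x)=P^\perp(x-c)$, which does not depend on $c\in C$. The operator $Q$ is self-adjoint, nonnegative and of trace class, and

$$q=\operatorname{tr}(PQ),\qquad q^\perp=\operatorname{tr}(P^\perp Q).$$

Thus $q^\perp=0$ means $Q(H)\subset L$.

We fix a filtration $(\mathcal F_t)_{t\in\mathbb R}$ satisfying the usual conditions, with $\mathcal F_0$ atomless, and a two-sided $Q$-Wiener process $W$ [23]. For $s<t$, the increment $W_t-W_s$ is $\mathcal F_t$-measurable, independent of $\mathcal F_s$, and centered Gaussian with covariance $(t-s)Q$.

We write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$, and $\mathcal W_2$ for the quadratic Wasserstein distance. The set of $\mathcal F_s$-measurable, square-integrable, $C$-valued random vectors is denoted by $\mathcal C_s$. The letter $K$ denotes constants that may change from line to line.

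For points $s_0<\dots<s_N$ in a fixed bounded interval, put $\Delta_iX=X_{s_{i+1}}-X_{s_i}$. If the mesh is at most $\delta$, then

$$\Big\|\max_i\|\Delta_iW\|\Big\|_2\le\Big(\sum_i\mathbb E\|\Delta_iW\|^4\Big)^{1/4}\le K\delta^{1/4}. \tag{2.1}$$

If $T$ is quasi-nonexpansive, $\beta\in(0,1)$ and $v=\beta x+(1-\beta)Tx$, then

$$\|v-c\|^2\le\|x-c\|^2-\beta(1-\beta)\|x-Tx\|^2,\quad\forall c\in\mathrm{Fix}(T). \tag{2.2}$$

**Lemma 2.1** *Let $T$ be admissible and $C=\mathrm{Fix}(T)$. Suppose that $\sup_n\|Z_n\|_4<\infty$ and $\|Z_n-TZ_n\|_2\to0$. Then every weak cluster point of $\{Z_n\}$ in $L^2(\Omega;H)$ is $C$-valued. If $\dim H<\infty$, or $C$ is affine of finite codimension, then $\operatorname{dist}(Z_n,C)\to0$ in $L^2$.*

*Proof* Let $\varphi\ge0$ be Lipschitz, weakly continuous and zero on $C$. By demiclosedness, $\varphi(x_j)\to0$ for every bounded sequence with $x_j-Tx_j\to0$. Hence $\varphi(Z_n)\to0$ in probability, and therefore in $L^2$.

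Apply this to $\varphi=(\langle h,\cdot\rangle-a)^+$, where $C\subset\{\langle h,\cdot\rangle\le a\}$. Every weak cluster point then lies almost surely in this half-space. Since $C$ is a countable intersection of such half-spaces, the first assertion follows. For the second, take $\varphi=\operatorname{dist}(\cdot,C)$. □

**Lemma 2.2** *Let $t_0<t_1<\cdots$ and $\alpha_k=t_{k+1}-t_k$. Suppose that $x_k,y_k$ are $\mathcal F_{t_k}$-measurable and that, for some $p\in H$ and $m\in\mathbb R$,*

$$x_{k+1}=y_k+W_{t_{k+1}}-W_{t_k},\qquad \|y_k-p\|^2\le(1-m\alpha_k)\|x_k-p\|^2+K_0\alpha_k.$$

*If $\sup_k\alpha_k$ is small enough, then $\|x_k\|_4$ is bounded in terms of $\|x_0\|_4,p,m,K_0,Q$ and $t_k-t_0$. If $m>0$, the bound is independent of $t_k-t_0$.*

*Proof* Independence and the Gaussian moment formulas give

$$\mathbb E\|x_{k+1}-p\|^4\le\mathbb E\|y_k-p\|^4+6\alpha_k\operatorname{tr}Q\ \mathbb E\|y_k-p\|^2+3\alpha_k^2(\operatorname{tr}Q)^2.$$

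By Young's inequality, this is at most $(1+K\alpha_k)\mathbb E\|x_k-p\|^4+K\alpha_k$. For $m>0$ the factor $1+K\alpha_k$ can be replaced by $1-m\alpha_k$. Now use induction. □

**Lemma 2.3** *Let $m>0$ and $\kappa\ge0$, and let $\varphi_n$ be uniformly bounded measurable functions on $[a,t]$ such that*

$$\limsup_n\Big\{\varphi_n(t)-\varphi_n(s)+2m\int_s^t\varphi_n\Big\}\le\kappa(t-s),\quad\forall s\in[a,t].$$

*Then $\limsup_n\{\varphi_n(t)-e^{-2m(t-a)}\varphi_n(a)\}\le\kappa/(2m)$.*

*Proof* Integrate in $s$ against the probability measure $e^{-2m(t-a)}\delta_a+2me^{-2m(t-s)}ds$, and use the reverse Fatou lemma. □

**Lemma 2.4** *Fix a bounded interval $\mathcal I$ and constants $R$ and $R_h$, $h\in C-C$. There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ and the following property. Let $s_0<\dots<s_N$ in $\mathcal I$ have mesh at most $\delta$, and let random vectors $Z^n_{s_i}$ satisfy*

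$$\limsup_n\sum_i\mathbb E\|\Delta_iZ^n\|^2\le R,\qquad \limsup_n\Big\|\sum_i|\langle\Delta_iZ^n-\Delta_iW,h\rangle|\Big\|_2\le R_h$$

*for all $h\in C-C$. Then*

$$\limsup_n\Big|\sum_i\mathbb E\langle\Delta_iZ^n,P\Delta_iW\rangle-q(s_N-s_0)\Big|\le\omega(\delta).$$

*Proof* Put $J_i=\Delta_iZ^n-P\Delta_iW$. Let $\Pi$ be the orthogonal projection onto the span of finitely many elements of $C-C$. The quantity to be estimated is

$$\sum_i\mathbb E\langle\Pi J_i,\Delta_iW\rangle+\sum_i\mathbb E\langle J_i,(P-\Pi)\Delta_iW\rangle.$$

By hypothesis, $\limsup_n\big\|\sum_i\|\Pi J_i\|\big\|_2\le K_\Pi$. Hence (2.1) and the Cauchy–Schwarz inequality bound the upper limit by

$$KK_\Pi\delta^{1/4}+K\big(\operatorname{tr}((P-\Pi)Q)\big)^{1/2}.$$

Define $\omega(\delta)$ as the infimum of this expression over $\Pi$. The trace can be made arbitrarily small, so $\omega(\delta)\to0$. □

## 3 Reflected diffusions in closed convex sets

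In this section $B,B':H\to H$ are Lipschitz mappings.

**Definition 3.1** A *reflected diffusion* in $C$ with drift $B$, started at time $a$, is a continuous adapted $C$-valued process $(Y_t)_{t\ge a}$ such that $\|Y_t\|_4$ is locally bounded and, for every $c\in C$, the process

$$\begin{aligned}\mathsf A^c_t={}&\|Y_a-c\|^2-\|Y_t-c\|^2-2\int_a^t\langle BY_r,Y_r-c\rangle\,dr\\&+2\int_a^t\langle Y_r-c,dW_r\rangle+q(t-a)\end{aligned} \tag{3.1}$$

is almost surely nondecreasing.

If $dY=-BY\,dt+P\,dW-d\Theta$ with $\Theta$ of bounded variation, Itô's formula gives $d\mathsf A^c=2\langle Y-c,d\Theta\rangle$. In that case the definition is the classical condition of normal reflection. For $Q=0$, a constant $p\in C$ is a reflected diffusion exactly when it satisfies (1.3).

**Definition 3.2** Let $\mathcal I$ be a compact interval and $\kappa\ge0$. Adapted right-continuous $H$-valued processes $X^n$ form an *approximating sequence on $\mathcal I$ with drift $B$ and excess $\kappa$* if the following hold.

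(A1) $\sup_{n,t}\|X^n_t\|_2<\infty$.

(A2) For $s<t$ in $\mathcal I$ and every $L^2$-bounded sequence $c_n\in\mathcal C_s$,

$$\limsup_n\Big\{\|X^n_t-c_n\|_2^2-\|X^n_s-c_n\|_2^2+2\int_s^t\mathbb E\langle BX^n_r,X^n_r-c_n\rangle\,dr\Big\}\le(q+\kappa)(t-s).$$

(A3) For each $h\in C-C$ there is $R_h$ such that, for all $s_0<\dots<s_N$ in $\mathcal I$,

$$\limsup_n\Big\|\sum_i|\langle\Delta_iX^n-\Delta_iW,h\rangle|\Big\|_2\le R_h.$$

**Lemma 3.3** *Let $Y^n$ be continuous adapted $H$-valued processes on $\mathcal I$ with $\sup_{n,t}\|Y^n_t\|_4<\infty$, for which all the processes (3.1) are nondecreasing. Then $\{Y^n\}$ is an approximating sequence with drift $B$ and excess $0$.*

*Proof* We omit $n$. From (3.1),

$$\mathsf A^c_t-\mathsf A^{c'}_t=2\Big\langle Y_t-Y_a+\int_a^tBY_r\,dr-(W_t-W_a),\,c-c'\Big\rangle. \tag{3.2}$$

In particular $\mathsf A^c_t$ is continuous in $c$. By separability, $\mathsf A^c_t\ge\mathsf A^c_s$ holds almost surely for all $c\in C$ simultaneously. Substituting $c\in\mathcal C_s$ and taking expectations gives (A2).

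For fixed $c$, the total variation of $\mathsf A^c$ is its terminal value, which is bounded in $L^2$. Hence (3.2) gives (A3). □

We next consider discrete schemes. For each $n$, suppose that a grid $(t_k)$ covers $\mathcal I$, with mesh tending to $0$ as $n\to\infty$. We suppress $n$ and write $\alpha_k=t_{k+1}-t_k$ and $g_k=W_{t_{k+1}}-W_{t_k}$. Let $x_k,v_k,b_k$ and $d_k\ge0$ be $\mathcal F_{t_k}$-measurable, with $x_k,v_k,b_k$ bounded in $L^4$ uniformly in $n$ and $k$. Assume that

$$x_{k+1}=v_k-\alpha_kb_k+g_k,\qquad D_k(c):=\|x_k-c\|^2-\|v_k-c\|^2\ge d_k,\quad\forall c\in C. \tag{3.3}$$

Put $X^n_t=v_k$ for $t_k\le t<t_{k+1}$.

**Lemma 3.4** *For each $c\in C$, the sums $\sum_{t_k\in\mathcal I}D_k(c)$ are bounded in $L^2$. Moreover, $\{X^n\}$ is an approximating sequence with drift $B$ and excess $\kappa$ provided that, for $s,t,c_n$ as in (A2),*

$$\sum_{s<t_k\le t}\alpha_k\mathbb E\langle b_k-Bv_k,v_k-c_n\rangle\to0, \tag{3.4}$$

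$$\liminf_n\sum_{s<t_k\le t}\mathbb Ed_k\ge(q^\perp-\kappa)(t-s). \tag{3.5}$$

*If $v_k=P_Cx_k$ for all $k$, then (3.5) holds with $d_k=\|x_k-v_k\|^2$ and $\kappa=0$.*

*Proof* We have

$$\begin{aligned}\|v_{k+1}-c\|^2-\|v_k-c\|^2={}&-D_{k+1}(c)-2\alpha_k\langle b_k,v_k-c\rangle\\&+2\langle g_k,v_k-c\rangle+\|g_k-\alpha_kb_k\|^2.\end{aligned} \tag{3.6}$$

For deterministic $c$, the terms $\langle g_k,v_k-c\rangle$ are orthogonal in $L^2$, with squared norms $O(\alpha_k)$. The second and fourth terms on the right have $L^2$-norm $O(\alpha_k)$. Summing proves the first assertion.

Next,

$$2|\langle x_k-v_k,c-c'\rangle|=|D_k(c)-D_k(c')|\le D_k(c)+D_k(c'),$$

and $v_{k+1}-v_k-g_k=-(x_{k+1}-v_{k+1})-\alpha_kb_k$. Moving finitely many points $s_i$ to the grid changes $\Delta_iW$ by $o(1)$ in $L^2$. This proves (A3).

For (A2), put $c=c_n$ in (3.6), take expectations and sum. The term $\mathbb E\langle g_k,v_k-c_n\rangle$ vanishes when $t_k\ge s$, and the at most one remaining such term is $o(1)$. Also $\mathbb E\|g_k-\alpha_kb_k\|^2=\alpha_k(q+q^\perp)+O(\alpha_k^2)$. Now (3.4) and (3.5) give (A2).

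Finally, if $v_k=P_Cx_k$ for all $k$, then

$$\mathbb Ed_k\ge\mathbb E\|z(x_k)\|^2=\mathbb E\|P^\perp(g_{k-1}-\alpha_{k-1}b_{k-1})\|^2\ge\alpha_{k-1}q^\perp.\qquad\square$$

The following comparison principle is our main tool.

**Proposition 3.5** *Let $\{X^n\}$ be approximating on $\mathcal I$ with drift $B$ and excess $\kappa$. Let $\{Y^n\}$ be $C$-valued and approximating with drift $B'$ and excess $0$. Assume one of the following:*

(i) *$\operatorname{dist}(X^n_t,C)\to0$ in $L^2$ for almost every $t$;*

(ii) *$Y^n$ does not depend on $n$ and, for almost every $t$, all weak $L^2$ cluster points of $\{X^n_t\}$ are $C$-valued.*

*Then, for all $a<a'$ in $\mathcal I$,*

$$\begin{aligned}\limsup_n\Big\{&\|X^n_{a'}-Y^n_{a'}\|_2^2-\|X^n_a-Y^n_a\|_2^2\\&+2\int_a^{a'}\mathbb E\langle BX^n_r-B'Y^n_r,X^n_r-Y^n_r\rangle\,dr\Big\}\le\kappa(a'-a).\end{aligned} \tag{3.7}$$

*Proof* Pass to a subsequence that realizes the upper limit. Below, $o(1)$ refers to $n\to\infty$ for a fixed partition, and $K$ does not depend on the partition. Estimates at individual times are integrated by the reverse Fatou lemma.

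*Step 1. Increments.* Let $R_0$ bound both sequences in (A1). For $c_n\in\mathcal C_s$ with $\limsup_n\|c_n\|_2\le R_0$, (A2) gives

$$\|X^n_t-c_n\|_2^2\le\|X^n_s-c_n\|_2^2+K_1(t-s)+o(1), \tag{3.8}$$

and likewise for $Y^n$. Taking $c_n=Y^n_s$, we get $\|Y^n_t-Y^n_s\|_2^2\le K_1(t-s)+o(1)$. Inserting this bound into (A2) improves it to

$$\|Y^n_t-Y^n_s\|_2^2\le q(t-s)+K(t-s)^{3/2}+o(1). \tag{3.9}$$

*Step 2. Replacing $X^n$ by points of $C$.* Call a time good if it has the property in (i) or (ii), whichever is assumed. Fix $\delta\in(0,1)$. Choose good times $a<s_0<\dots<s_N<a'$ such that all gaps, including the two at the ends, are at most $\delta$. Put $\delta_i=s_{i+1}-s_i$ and $\ell=s_N-s_0$.

In case (i), let $Z^n_{s_i}=P_CX^n_{s_i}$ and $e_i=0$. In case (ii), pass to a subsequence such that $X^n_{s_i}\rightharpoonup Z_i$ and $\|X^n_{s_i}-Z_i\|_2^2\to e_i$, and let $Z^n_{s_i}=Z_i$. In both cases $Z^n_{s_i}\in\mathcal C_{s_i}$.

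Put $\varepsilon_i=K_1\delta_i+e_i-e_{i+1}$, so that $\sum_i\varepsilon_i\le K$. We claim that, for good $r\in(s_i,s_{i+1})$,

$$\|\Delta_iZ^n\|_2^2\le\varepsilon_i+o(1),\qquad |\mathbb E\langle B'Y^n_r,X^n_r-Z^n_{s_i}\rangle|\le K\sqrt{\varepsilon_i}+o(1). \tag{3.10}$$

The first estimate follows from (3.8) with $c_n=Z^n_{s_i}$, and so does the second in case (i).

In case (ii), take any subsequence with $X^n_r\rightharpoonup Z\in\mathcal C_r$ and $\|X^n_r-Z\|_2^2\to e$. Apply (3.8) on $[s_i,r]$ with $Z_i$, and on $[r,s_{i+1}]$ with $Z$. This gives

$$\|Z-Z_i\|_2^2+e\le e_i+K_1(r-s_i),\qquad e_{i+1}\le e+K_1(s_{i+1}-r).$$

Hence $\|Z-Z_i\|_2^2\le\varepsilon_i$. Since $B'Y^n_r$ does not depend on $n$, (3.10) follows.

*Step 3. The covariation.* The vectors $Z^n_{s_i}$ inherit the bound (A3) from $X^n$. In case (ii) this holds because the expression in (A3) is convex and continuous, hence weakly lower semicontinuous. Thus Lemma 2.4 applies to both $Z^n$ and $Y^n$, with one function $\omega$. Expanding the square and using (3.9), we obtain

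$$\sum_i\|\Delta_iY^n-P\Delta_iW\|_2^2\le K\sqrt\delta+2\omega(\delta)+o(1).$$

By Lemma 2.4 for $Z^n$ and the Cauchy–Schwarz inequality,

$$\sum_i\mathbb E\langle\Delta_iZ^n,\Delta_iY^n\rangle\ge q\ell-\omega_1(\delta)-o(1), \tag{3.11}$$

where $\omega_1(\delta)\to0$ as $\delta\to0$.

*Step 4. Cancelling the Itô terms.* Omitting $n$, and writing $s=s_i$ and $t=s_{i+1}$, we have

$$\begin{aligned}\|X_t-Y_t\|_2^2-\|X_s-Y_s\|_2^2={}&\big[\|X_t-Y_s\|_2^2-\|X_s-Y_s\|_2^2\big]\\&+\big[\|Y_t-X_s\|_2^2-\|Y_s-X_s\|_2^2\big]-2\mathbb E\langle\Delta_iX,\Delta_iY\rangle.\end{aligned}$$

The second line is affine in $X$. In both cases we may therefore replace $X$ by $Z$ there, at a cost of $o(1)$.

Apply (A2) to the first bracket with $c_n=Y^n_s$, and to the second with $c_n=Z^n_s$. In the resulting integrals, replace $Y_s$ by $Y_r$ and $Z_s$ by $X_r$. By (3.9) and (3.10), the total error is at most

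$$K\sum_i\big(\delta_i^{3/2}+\delta_i\sqrt{\varepsilon_i}\big)+o(1)\le K\sqrt\delta+o(1).$$

Sum over $i$ and use (3.11). The expression in braces in (3.7), formed on $[s_0,s_N]$, is at most

$$(q+\kappa)\ell+q\ell-2q\ell+2\omega_1(\delta)+K\sqrt\delta+o(1).$$

Each end interval contributes at most $K\sqrt\delta+o(1)$, by (3.9) and (3.8) with $c_n=Y^n_s$. Let $n\to\infty$ and then $\delta\to0$. □

**Theorem 3.6** *Let $C$ be any nonempty closed convex subset of $H$.*

(i) *For each $\xi\in\mathcal C_a$ with $\|\xi\|_4<\infty$, there is a unique reflected diffusion with drift $B$ and $Y_a=\xi$. For every $t\ge a$, $Y_t$ is the $L^2$-limit, as $h\to0$, of $v_{\lfloor(t-a)/h\rfloor}$, where*

$$v_0=\xi,\qquad v_{k+1}=P_C\big(v_k-hBv_k+W_{a+(k+1)h}-W_{a+kh}\big). \tag{3.12}$$

(ii) *Reflected diffusions $Y,Y'$ with drifts $B,B'$ satisfy, for $s<t$,*

$$\|Y_t-Y'_t\|_2^2\le\|Y_s-Y'_s\|_2^2-2\int_s^t\mathbb E\langle BY_r-B'Y'_r,Y_r-Y'_r\rangle\,dr. \tag{3.13}$$

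(iii) *Suppose that $B$ is $m$-strongly monotone on $C$, with $m>0$. Let $Y^\tau$ start from a point $y\in C$ at time $-\tau$. Then $\sup_{\tau,t}\|Y^\tau_t\|_4<\infty$, and $Y^\tau_0$ converges in $L^2$ as $\tau\to\infty$. The law $\pi(C,B,Q)$ of the limit is the only invariant law with finite fourth moment.*

*Proof* Assertion (ii) follows from Lemma 3.3 and Proposition 3.5 applied to constant sequences. With Gronwall's lemma it gives uniqueness.

For existence, Lemma 2.2 bounds the schemes (3.12) in $L^4$ on bounded intervals. By Lemma 3.4, along any sequence $h_n\to0$ their step interpolations are approximating with excess $0$. Given two such sequences $X^n,Y^n$, put $\varphi(t)=\limsup_n\|X^n_t-Y^n_t\|_2^2$. Proposition 3.5(i) gives $\varphi(t)\le K\int_a^t\varphi$, so $\varphi=0$.

Hence the $L^2$-limit $Y_t$ exists for each $t$. It is adapted and $C$-valued, and it inherits the $L^4$ bounds. By (3.9) it is mean-square continuous, so it has a progressively measurable version.

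For $v\in C$ we have $P_C(v+w)=P_C(v+Pw)$. Therefore

$$\|v_{k+1}-c\|^2\le\|v_k-c\|^2+2\langle g_k-hBv_k,v_k-c\rangle+\|P(g_k-hBv_k)\|^2.$$

Sum this between times $s$ and $t$, and let $h\to0$. All terms converge in $L^1$, and the sum of the last terms tends to $q(t-s)$. Thus $\mathsf A^c_t\ge\mathsf A^c_s$ almost surely.

As in Lemma 3.3, we may substitute $c=Y_s$. This gives

$$\|Y_t-Y_s\|^2\le q(t-s)+2\int_s^t\|BY_r\|\,\|Y_r-Y_s\|\,dr+2\int_s^t\langle Y_r-Y_s,dW_r\rangle.$$

Squaring, and using the Itô isometry and (3.9), we get $\mathbb E\|Y_t-Y_s\|^4\le K(t-s)^2$. Kolmogorov's criterion provides a continuous version, which proves (i).

By (i) and uniqueness, the joint law of $Y$ and the increments of $W$ after a time $s$ is determined by the law of $Y_s$. This dependence is unchanged by time shifts.

In (iii), the $L^4$ bound comes from Lemma 2.2 with $m>0$. By (3.13) and Lemma 2.3, two diffusions with drift $B$ satisfy $\|Y_t-Y'_t\|_2\le e^{-m(t-s)}\|Y_s-Y'_s\|_2$. Hence $\|Y^{\tau'}_0-Y^\tau_0\|_2\le Ke^{-m\tau}$ for $\tau'>\tau$, and the limit $Y^*$ exists.

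The diffusion started from $Y^*$ at time $0$ equals $\lim_\tau Y^\tau_t$ at time $t$. Since $Y^\tau_t$ has the law of $Y^{\tau+t}_0$, the law of $Y^*$ is invariant. The contraction estimate shows that it is unique. □

## 4 Langevin viscosity approximation methods for quasi-nonexpansive mappings

From now on $f$ and $F$ are Lipschitz, $B=\mu F-f$, and the parameters satisfy (1.2). We always assume that $B$ is *coercive*, meaning that $\langle Bx,x\rangle\ge m_0\|x\|^2-K$ for some $m_0>0$. Strongly monotone mappings are coercive.

In this section $T$ is admissible, $C=\mathrm{Fix}(T)$, and $\{x_n\}$ is generated by (1.5). This recursion has the form (3.3), with

$$b_k=\mu F(v_k)-f(x_k)=Bv_k+f(v_k)-f(x_k).$$

For each $n$, run the same recursion with the increments of $W$ over the shifted grid $(t_k-t_n)_k$. This does not change the law of the iterates. Let $X^n_t=v_k$ for $t_k-t_n\le t<t_{k+1}-t_n$. We say that the method *has excess $\kappa$* if, on every interval $[-\tau,0]$, these *shifted processes* are approximating with drift $B$ and excess $\kappa$.

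**Lemma 4.1** *The sequences $x_n,v_n,b_n$ are bounded in $L^4$, and for every $\tau>0$,*

$$\sum_{t_n-\tau\le t_k\le t_n}\alpha_k\|x_k-Tx_k\|_2^2\to0. \tag{4.1}$$

*The method has excess $q^\perp$. It has excess $0$ if there are nonnegative Borel functions $d_k$ of $x_k$, satisfying (3.3), such that*

$$\liminf_n\sum_{k=i_n}^{j_n}\mathbb Ed_k\ge q^\perp\ell\quad\text{whenever }i_n\to\infty\text{ and }t_{j_n}-t_{i_n}\to\ell\in(0,\infty). \tag{4.2}$$

*Proof* Fix $p\in C$. Coercivity and linear growth give $\langle Bx,x-p\rangle\ge m_1\|x-p\|^2-K$ with $m_1>0$. For large $k$, Young's inequality and then (2.2) yield

$$\begin{aligned}\|v_k-\alpha_kb_k-p\|^2&\le(1-m_1\alpha_k)\|v_k-p\|^2+K\alpha_k\big(1+\|x_k-v_k\|^2\big)\\&\le(1-m_1\alpha_k)\|x_k-p\|^2+K\alpha_k.\end{aligned}$$

The finitely many earlier iterates have finite fourth moments. Lemma 2.2 therefore gives the $L^4$ bounds.

By (2.2) and the first assertion of Lemma 3.4, the sums $\sum\|x_k-Tx_k\|_2^2$ over the windows in (4.1) are bounded. As $\alpha_k\to0$, (4.1) follows.

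Since $\|b_k-Bv_k\|\le K\|x_k-Tx_k\|$, (4.1) implies (3.4). Condition (3.5) is trivial for $\kappa=q^\perp$, and it follows from (4.2) for $\kappa=0$. □

**Theorem 4.2** *Let $B$ be $m$-strongly monotone on $H$. Let $Y$ be the reflected diffusion in $C$ with drift $B$, started from any $y\in C$ at time $0$, and let $\pi=\pi(C,B,Q)$. Then*

$$\limsup_n\mathbb E\|x_n-Y_{t_n}\|^2\le\frac{q^\perp}{2m},\qquad \limsup_n\mathcal W_2(\operatorname{Law}(x_n),\pi)^2\le\frac{q^\perp}{2m}. \tag{4.3}$$

*If the method has excess $0$, in particular if $Q(H)\subset L$, both upper limits are zero.*

*Proof* Suppose that the method has excess $\kappa$, and fix $\tau>0$. By (4.1), every subsequence has a further subsequence with the following property: for almost every $t\in[-\tau,0]$, the residual $x_k-Tx_k$ at the shifted time $t$ tends to $0$ in $L^2$. At these times $x_k-v_k\to0$ as well. By Lemma 2.1, the weak cluster points of $X^n_t$ are $C$-valued.

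Apply Proposition 3.5(ii) to $X^n$ and the process $Y^\tau$ of Theorem 3.6(iii), on each interval $[s,0]$. Strong monotonicity and Lemma 2.3 give

$$\limsup_n\|X^n_0-Y^\tau_0\|_2^2\le Ke^{-2m\tau}+\frac{\kappa}{2m},$$

with $K$ independent of $\tau$. Since the initial subsequence was arbitrary, this holds for the whole sequence.

The pair $(v_n,Y_{t_n})$ has the law of $(X^n_0,Y^{t_n}_0)$, and $Y^\tau_0$ converges in $L^2$. Letting $\tau\to\infty$, we obtain

$$\limsup_n\|v_n-Y_{t_n}\|_2^2\le\frac{\kappa}{2m}.$$

Both $\|x_{n+1}-v_n\|_2$ and $\|Y_{t_{n+1}}-Y_{t_n}\|_2$ are $O(\sqrt{\alpha_n})$, and $\operatorname{Law}(Y_{t_n})\to\pi$ in $\mathcal W_2$. The theorem now follows from Lemma 4.1. □

For $Q=0$ we recover the strong convergence of (1.1) to the solution of (1.3). If $C$ has dense affine hull, the error is zero for every $Q$, even when $C$ is compact.

We next show that a quasi-nonexpansive mapping can convert noise normal to $L$ into a drift along $C$. Suppose that $q^\perp>0$. Let $\mathcal U$ be the set of bounded Lipschitz fields $u:C\to L$ with

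$$\sup_{y,c\in C}\langle u(y),y-c\rangle<q^\perp/2. \tag{4.4}$$

We extend such fields to $H$ by composing with $P_C$.

**Theorem 4.3** *Let $q^\perp>0$, $u\in\mathcal U$ and $\alpha_n=1/(n+2)$. There are a Lipschitz admissible mapping $T$ with $\mathrm{Fix}(T)=C$ and a constant $\beta_n\equiv\beta\in(0,1)$ with the following properties.*

(i) *If $B-u$ is strongly monotone on $C$, then $\operatorname{Law}(x_n)\to\pi(C,B-u,Q)$ in $\mathcal W_2$.*

(ii) *If $\operatorname{Law}(x_n)$ converges weakly, its limit is invariant for the reflected diffusion with drift $B-u$.*

*Proof* *Step 1. The mapping.* Write the supremum in (4.4) as $(1-2\varepsilon)q^\perp/2$. Choose $\chi_0>0$ with $\chi_0\|u\|_\infty^2/(q^\perp)^2\le\min\{\varepsilon,1/4\}$, and put

$$\chi(x)=\min\{\|z(x)\|^2,\chi_0\},\qquad Sx=P_Cx+\frac{\chi(x)}{q^\perp}\,u(P_Cx).$$

The mapping $S$ is Lipschitz. Let $d=\|x-P_Cx\|$, so that $\chi(x)\le d^2$. Then $\|Sx-P_Cx\|\le d/2$, and hence $d/2\le\|x-Sx\|\le3d/2$. It follows that $\mathrm{Fix}(S)=C$ and that $I-S$ is demiclosed at $0$.

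For $c\in C$ and $\rho=4\varepsilon/9$,

$$\|Sx-c\|^2\le\|P_Cx-c\|^2+(1-\varepsilon)\chi(x)\le\|x-c\|^2-\rho\|x-Sx\|^2.$$

As in [5, Lemma 2.1], expanding the square shows that $T=(1+\rho)S-\rho I$ is quasi-nonexpansive. It is therefore admissible, and $S=\beta I+(1-\beta)T$ with $\beta=\rho/(1+\rho)$.

*Step 2. The effective drift.* Put $y_k=P_Cx_k$ and $\chi_k=\chi(x_k)$ for $k\ge1$. Then

$$x_{k+1}=y_k-\alpha_k\tilde b_k+g_k,\qquad \tilde b_k=b_k-\frac{\chi_k}{q^\perp\alpha_k}\,u(y_k).$$

Since $u$ takes values in $L$, we have $z(x_k)=P^\perp(g_{k-1}-\alpha_{k-1}b_{k-1})$. Consequently

$$\chi_k\le2\|g_{k-1}\|^2+K\alpha_{k-1}\|b_{k-1}\|,$$

$$\big|\chi_k-\|P^\perp g_{k-1}\|^2\big|\le2\alpha_{k-1}\|b_{k-1}\|\|g_{k-1}\|+\alpha_{k-1}^2\|b_{k-1}\|^2+\|g_{k-1}\|^4/\chi_0.$$

The first inequality shows that $\tilde b_k$ is bounded in $L^4$. The right side of the second is $O(\alpha_k^{3/2})$ in $L^2$. It also follows that $y_k-y_{k-1}$, $x_k-y_k$ and $b_k-By_k$ are $O(\sqrt{\alpha_k})$ in $L^4$.

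Let $c$ be $\mathcal F_{t_{k-1}}$-measurable and bounded in $L^2$, and put $\psi(y)=\langle u(y),y-c\rangle$. We have

$$|\psi(y_k)-\psi(y_{k-1})|\le K(1+\|y_{k-1}-c\|)\|y_k-y_{k-1}\|.$$

Hölder's inequality and the independence of $g_{k-1}$ from $\mathcal F_{t_{k-1}}$ give

$$\mathbb E[\chi_k\psi(y_k)]=\mathbb E\big[\|P^\perp g_{k-1}\|^2\psi(y_{k-1})\big]+O(\alpha_k^{3/2})=\alpha_kq^\perp\,\mathbb E\psi(y_k)+O(\alpha_k^{3/2}).$$

Thus $\alpha_k\mathbb E\langle\tilde b_k-(B-u)y_k,y_k-c\rangle=O(\alpha_k^{3/2})$. After shifting the grid, this covers all terms of (3.4) except at most one, which is $O(\alpha_k)$. By Lemma 3.4, the shifted interpolations $\tilde X^n$ of $(y_k)$ are approximating with drift $B-u$ and excess $0$.

*Step 3. Conclusions.* The processes $\tilde X^n$ are $C$-valued. The proof of Theorem 4.2, with Proposition 3.5(i), therefore gives (i).

For (ii), let $\nu$ be the limit law. By the $L^4$ bound, the laws of $\tilde X^n_{-\tau}$ and $\tilde X^n_0$ tend to $\nu$ in $\mathcal W_2$. Let $Y^n$ be the diffusion with drift $B-u$ started from $\tilde X^n_{-\tau}$ at time $-\tau$. Lemma 3.3, Proposition 3.5(i) and Gronwall's lemma give $\|\tilde X^n_0-Y^n_0\|_2\to0$. By (3.13), the evolution of laws over time $\tau$ is $\mathcal W_2$-continuous. Hence it fixes $\nu$. □

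**Remark 4.4** The constant in (4.3) is optimal. Take $H=\mathbb R^2$, $C=[0,\infty)\times\{0\}$, $Q=\operatorname{diag}(0,1)$ and $B=mI$. Then $q^\perp=1$ and $\pi=\delta_0$. For $0<a<1/2$ and $\varepsilon>0$, the field $u(y,0)=(a/(y+\varepsilon),0)$ belongs to $\mathcal U$. Theorem 4.3(i) gives the limit law $\delta_{(p,0)}$, where $mp(p+\varepsilon)=a$. As $a\to1/2$ and $\varepsilon\to0$, we have $p^2\to1/(2m)$.

**Theorem 4.5** *Fix $C,Q,f,F,\mu$, with $B$ strongly monotone on $H$. Consider (1.5) for all admissible $T$ with $\mathrm{Fix}(T)=C$, all admissible parameters and all $x_0\in H$. The following are equivalent:*

(a) *$Q(H)\subset L$, or $C$ is an affine subspace of finite codimension;*

(b) *for all these data, $\mathbb E\|x_n-Y_{t_n}\|^2\to0$, with $Y$ as in Theorem 4.2;*

(c) *for all these data, $\operatorname{Law}(x_n)$ converges weakly to one and the same probability measure.*

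*Proof* (a)⇒(b). The case $q^\perp=0$ is in Theorem 4.2. Let $C$ be affine of finite codimension. The function $D_k$ is affine and nonnegative on $C$, so it is constant there. Hence $P(x_k-v_k)=0$, and we may take

$$d_k=\|z(x_k)\|^2-\|z(v_k)\|^2.$$

By (4.1) and Lemma 2.1, $\sum\alpha_k\|z(v_k)\|_2^2\to0$ over the windows in (4.2). Moreover,

$$\mathbb Ed_{k+1}\ge\|z(v_k)\|_2^2-\|z(v_{k+1})\|_2^2+\alpha_kq^\perp-K\alpha_k\|z(v_k)\|_2.$$

Given $\varepsilon\in(0,\ell)$, choose $k_n$ with $t_{j_n}-\varepsilon\le t_{k_n}\le t_{j_n}$ and $\|z(v_{k_n})\|_2\to0$. Summing over $i_n\le k<k_n$ shows that the lower limit in (4.2) is at least $q^\perp(\ell-\varepsilon)$. Thus the method has excess $0$, and Theorem 4.2 applies.

(b)⇒(c) follows from Theorem 3.6(iii).

(c)⇒(a). Suppose that (c) holds and (a) fails, so that $q^\perp>0$. By Theorem 4.3(i) with $u=0$, the common limit is $\pi=\pi(C,B,Q)$.

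*Case 1: $C$ is affine of infinite codimension.* Choose a self-adjoint operator $M$ on $L^\perp$ with $0\le M\le I/4$ and no eigenvectors. Multiplication by $t/4$ on $L^2(0,1)$ is an example. Put

$$Rz=\frac{\|z\|}{\|(I-M)z\|}(I-M)z,\qquad R0=0,\qquad Tx=x-z(x)+Rz(x).$$

Then $T$ is continuous and preserves the distance to each point of $C$. Also $(I-M)z=\lambda(z)Rz$ with $\lambda(z)\in[3/4,1]$. If $z_j\rightharpoonup z$ and $z_j-Rz_j\to0$, then $(I-M)z=\lambda z$ for some $\lambda$, so $z=0$. Thus $T$ is admissible with $\mathrm{Fix}(T)=C$.

Since $\|Rz\|=\|z\|$ and $I-M\ge0$,

$$\langle Mz,z\rangle-\langle MRz,Rz\rangle\ge2\langle(I-M)z,Rz-z\rangle\ge\tfrac12\|z-Rz\|^2.$$

Let $\Psi(z)=\|z\|^2-2\langle Mz,z\rangle$, so that $\frac12\|z\|^2\le\Psi(z)\le\|z\|^2$. The last inequality and the convexity of $\langle M\cdot,\cdot\rangle$ give

$$\Psi(\beta z+(1-\beta)Rz)\ge\Psi(z)+(1-\beta)^2\|z-Rz\|^2.$$

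Therefore

$$\mathbb E\Psi(z(x_{n+1}))\ge\mathbb E\Psi(z(x_n))+\alpha_n\big(q^\perp/2-K\|z(x_n)\|_2\big).$$

As $\pi$ is carried by $C$, (c) and the $L^4$ bound imply $\|z(x_n)\|_2\to0$. This contradicts $\sum\alpha_n=\infty$.

*Case 2: $C$ is not affine.* By Theorem 4.3(ii), $\pi$ is invariant for the drift $B-u$, for every $u\in\mathcal U$. Taking expectations in (3.1) gives

$$2\int\langle By-u(y),y-c\rangle\,d\pi(y)\le q,\quad\forall c\in C,\ u\in\mathcal U. \tag{4.5}$$

*Step 1. For each $c\in C$ and $\pi$-almost every $y$, there is $a>0$ with $y+a(y-c)\in C$.*

Otherwise, there is a compact set $E\subset C$ with $\pi(E)>0$ on which this fails. Fix $\lambda>0$. For $y\in E$, separate $y+(y-c)/\lambda$ from $C$. After scaling, we obtain $h\in L$ with

$$\sup_{c'\in C}\langle h,y-c'\rangle<1,\qquad\langle h,c-y\rangle>\lambda.$$

These inequalities persist on a ball around $y$. Cover $E$ by finitely many such balls, with vectors $h_i$. Take Lipschitz functions $\theta_i\ge0$, vanishing outside the respective balls, with $\sum\theta_i\le1$ everywhere and $\sum\theta_i=1$ on $E$.

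Then $u=(q^\perp/4)\sum\theta_ih_i$ belongs to $\mathcal U$. The function $\langle u(y),c-y\rangle$ is nonnegative on $C$ and at least $\lambda q^\perp/4$ on $E$. For large $\lambda$ this contradicts (4.5).

*Step 2. Some $u\in\mathcal U$ moves the mean.*

The set $C$ is a proper subset of its closed affine hull. By separation, there is $h\in L\setminus\{0\}$ with $h_*=\inf_C\langle h,\cdot\rangle>-\infty$. Choose $e=c-c'\in C-C$ with $\langle h,e\rangle>0$, and put

$$u(y)=\frac{q^\perp}{4}\,\frac{h}{1+\langle h,y\rangle-h_*}.$$

Then $u\in\mathcal U$ and $\langle u,e\rangle>0$ on $C$.

Let $C_\varepsilon=\{y\in C:y\pm\varepsilon e\in C\}$. If $y+a(y-c')\in C$, a convex combination with $c$ gives $y+\frac a{1+a}e\in C$. The same argument applies to $-e$. Hence Step 1 implies $\pi(C_\varepsilon)\to1$ as $\varepsilon\to0$.

Let $\xi\in\mathcal C_0$ have law $\pi$, and let $\mathbf 1$ be the indicator of $\{\xi\in C_\varepsilon\}$. For $w\in\{0,u\}$, let $Y^w$ be the diffusion with drift $B-w$ started from $\xi$ at time $0$. Both processes are stationary.

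Take $\delta=1/N$. Apply Lemma 2.4 on $[0,1]$, together with stationarity and $\|\Delta Y\|^2\ge2\langle\Delta Y,P\Delta W\rangle-\|P\Delta W\|^2$. This gives

$$\|Y^w_\delta-\xi\|_2^2\ge q\delta-o(\delta).$$

Now use (A2) on $[0,\delta]$ with the two test points $\xi\pm\varepsilon\mathbf 1e\in\mathcal C_0$. We obtain

$$2\varepsilon\Big|\mathbb E\,\mathbf 1\Big\langle Y^w_\delta-\xi+\int_0^\delta(B-w)Y^w_r\,dr,\ e\Big\rangle\Big|\le q\delta-\|Y^w_\delta-\xi\|_2^2+K\delta^{3/2}\le o(\delta).$$

Comparing the cases $w=u$ and $w=0$ yields

$$\mathbb E\,\mathbf 1\langle Y^u_\delta-Y^0_\delta,e\rangle=\delta\int_{C_\varepsilon}\langle u,e\rangle\,d\pi+o(\delta).$$

On the other hand, $\mathbb E\langle Y^u_\delta-Y^0_\delta,e\rangle=0$, since both vectors have law $\pi$. By (3.13) and the monotonicity of $B$, we also have $\|Y^u_\delta-Y^0_\delta\|_2\le2\|u\|_\infty\delta$. Dividing by $\delta$ and letting $\delta\to0$, we conclude that

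$$\int_{C_\varepsilon}\langle u,e\rangle\,d\pi\le2\|u\|_\infty\|e\|\sqrt{1-\pi(C_\varepsilon)}.$$

Letting $\varepsilon\to0$ contradicts $\langle u,e\rangle>0$. □

## 5 Split equality fixed point problems

In this section we use the following data.

(1) $H_1,H_2,H_3$ are separable real Hilbert spaces, and $H=H_1\times H_2$.

(2) $T=(T_1,T_2)$, where $T_i$ is admissible on $H_i$. Thus $T$ is admissible on $H$.

(3) $G(x_1,x_2)=A_1x_1-A_2x_2$, where $A_i:H_i\to H_3$ are bounded and linear and $G\ne0$.

(4) $U=I-\lambda G^*G$, with $0<\lambda<2/\|G\|^2$.

(5) The solution set $\Gamma=\mathrm{Fix}(T)\cap\ker G$ of (1.4) is nonempty.

We add noise to algorithm (4.1) of [5]:

$$v_n=\beta_nx_n+(1-\beta_n)TUx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n+W_{t_{n+1}}-W_{t_n}. \tag{5.1}$$

The set $C=\Gamma$ lies in a proper closed subspace, so $q^\perp>0$ whenever $Q$ is injective. We show that the bias nevertheless disappears under the following qualification conditions.

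(Q1) The span of $\Gamma-\Gamma$ is dense in $\ker G$.

(Q2) The vectors $h$ such that $p\pm h\in\mathrm{Fix}(T)$ for some $p\in\Gamma$ span a dense subspace of $H$.

Both hold if $\Gamma$ meets the interior of $\mathrm{Fix}(T)$. Interior points are not necessary. For example, let $\mathrm{Fix}(T_i)$ be the positive cone of $L^2(0,1)$, let $\dim H_3<\infty$, and suppose that some $p\in\Gamma$ is positive almost everywhere. The functions dominated by multiples of $p$ form a dense subspace, and its intersection with $\ker G$ is dense in $\ker G$. This gives (Q1) and (Q2).

**Theorem 5.1** *The mapping $TU$ is admissible, with fixed point set $\Gamma$. Under (Q1) and (Q2), method (5.1) has excess $0$ for every $Q$. If in addition $B$ is strongly monotone, then*

$$\mathbb E\|x_n-Y_{t_n}\|^2\to0,\qquad\mathcal W_2\big(\operatorname{Law}(x_n),\pi(\Gamma,B,Q)\big)\to0,$$

*where $Y$ is the reflected diffusion in $\Gamma$ with drift $B$, started from any point of $\Gamma$.*

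*Proof* *Step 1. Admissibility.* For $c\in\Gamma$,

$$\|TUx-c\|^2\le\|Ux-c\|^2=\|x-c\|^2-\langle(I-U^2)x,x\rangle,$$

and $I-U^2\ge\lambda(2-\lambda\|G\|^2)G^*G$. Suppose that $x_j\rightharpoonup x$ and $x_j-TUx_j\to0$. Then $Gx_j\to0$, so $Ux_j-x_j\to0$ and $Ux_j-TUx_j\to0$. Hence $x\in\Gamma$. This proves the first assertion.

By Lemma 4.1 and Theorem 4.2, it remains to verify (4.2). All sums over $k$ below run over a window as in (4.2).

*Step 2. The correction made by $T$ decorrelates from the noise.* Put $r_k=Ux_k-TUx_k$ and $U_k=\beta_kI+(1-\beta_k)U$. Define the nonnegative quadratic form

$$\mathfrak q_k(x,r)=(1-\beta_k)\langle(I-U^2)x,x\rangle+\beta_k(1-\beta_k)\|(I-U)x+r\|^2.$$

Note that $\mathfrak q_k(x,0)=\langle(I-U_k^2)x,x\rangle$. Let $d_k=\mathfrak q_k(x_k,r_k)$, and let $E_k(c)=\|Ux_k-c\|^2-\|TUx_k-c\|^2$, which is nonnegative on $\mathrm{Fix}(T)$. Then

$$D_k(c)=d_k+(1-\beta_k)E_k(c),\quad\forall c\in\Gamma.$$

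In particular (3.3) holds.

We have $\|r_k\|^2\le Kd_k$. For $p,h$ as in (Q2), the inequalities $E_k(p\pm h)\ge0$ give

$$2|\langle r_k,h\rangle|\le E_k(p)\le KD_k(p).$$

By Lemma 3.4, both $\sum_k\|r_k\|_2^2$ and $\big\|\sum_k|\langle r_k,h\rangle|\big\|_2$ are bounded.

Let $R$ be a bounded operator and $l$ a fixed integer. Let $\Pi$ project onto the span of finitely many vectors $h$ from (Q2). As in Lemma 2.4,

$$\sum_k\mathbb E|\langle r_k,Rg_{k+l}\rangle|\le K_\Pi\Big\|\max_k\|g_{k+l}\|\Big\|_2+K\big(\operatorname{tr}((I-\Pi)RQR^*)\big)^{1/2}.$$

By (2.1) and (Q2), it follows that

$$\sum_k\mathbb E|\langle r_k,Rg_{k+l}\rangle|\to0. \tag{5.2}$$

*Step 3. The linear step absorbs the normal noise.* Fix $J\ge1$. Put $\Phi_{k,j}=U_{k-1}\cdots U_j$, with $\Phi_{j,j}=I$, and

$$\zeta_k=\sum_{j=k-J}^{k-1}\Phi_{k,j+1}g_j.$$

Iterating (5.1), we have

$$x_k-\zeta_k=\Phi_{k,k-J}x_{k-J}-\sum_{j=k-J}^{k-1}\Phi_{k,j+1}\big((1-\beta_j)r_j+\alpha_jb_j\big).$$

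Convexity of $\mathfrak q_k$ at $(\zeta_k,0)$ gives

$$d_k\ge\langle(I-U_k^2)\zeta_k,\zeta_k\rangle+2\langle(I-U_k^2)\zeta_k,x_k-\zeta_k\rangle+2\beta_k(1-\beta_k)\langle(I-U)\zeta_k,r_k\rangle.$$

The term containing $x_{k-J}$ has mean zero. The other cross terms are combinations, with coefficients bounded in terms of $J$, of

$$\langle r_j,U^\nu g_i\rangle\quad\text{and}\quad\alpha_j\langle b_j,U^\nu g_i\rangle,\qquad k-J\le i,j\le k,\quad 0\le\nu\le2J.$$

By (5.2) and the moment bounds, the sums of their expectations tend to $0$.

The $g_j$ are independent, so

$$\mathbb E\langle(I-U_k^2)\zeta_k,\zeta_k\rangle=\sum_{j=k-J}^{k-1}\big(\|\Phi_{k,j+1}g_j\|_2^2-\|\Phi_{k+1,j+1}g_j\|_2^2\big).$$

This telescopes in $k$. The at most $2J$ boundary indices $j$ contribute $o(1)$. Therefore

$$\sum_k\mathbb Ed_k\ge\sum_j\big(\alpha_j\operatorname{tr}Q-\|\Phi_{j+J+1,j+1}g_j\|_2^2\big)-o(1).$$

Let $\bar\beta=\sup_n\beta_n<1$ and $\phi(t)=\max\{|1-(1-\bar\beta)\lambda t|,|1-\lambda t|\}$. Then $\phi(0)=1$ and $\phi<1$ on $(0,\|G\|^2]$. By the spectral theorem,

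$$\|\Phi_{j+J+1,j+1}x\|\le\|\phi(G^*G)^Jx\|,$$

and $\phi(G^*G)^J$ converges strongly to the projection onto $\ker G$. By (Q1), this projection is $P$. Hence $\|\Phi_{j+J+1,j+1}g_j\|_2^2\le\alpha_j(q+\varepsilon_J)$, where $\varepsilon_J\to0$.

The lower limit in (4.2) is thus at least $(q^\perp-\varepsilon_J)\ell$. Letting $J\to\infty$ completes the proof. □

## 6 Applications

In this section $\dim H<\infty$, $Q=\sigma^2I$ with $\sigma>0$, and $B=\nabla V$ is Lipschitz and coercive. Let $\gamma_V$ be the probability measure on $C$ whose density, with respect to Lebesgue measure on the affine hull of $C$, is proportional to $e^{-2V/\sigma^2}$.

### 6.1 Sampling Gibbs measures on solution sets

The next fact is known (cf. [11, 12]). We include a proof based on Proposition 3.5.

**Lemma 6.1** *The measure $\gamma_V$ is invariant for the reflected diffusion in $C$ with drift $\nabla V$.*

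*Proof* On the affine hull of $C$, consider

$$dX^n=-P\nabla V(X^n)\,dt-n(X^n-P_CX^n)\,dt+P\,dW.$$

This Langevin equation has an invariant law with density proportional to $\exp(-(2V+n\operatorname{dist}(\cdot,C)^2)/\sigma^2)$. These laws have bounded fourth moments and converge to $\gamma_V$. Choose stationary solutions with $X^n_0\to\xi$ in $L^2$, where $\xi\in\mathcal C_0$ has law $\gamma_V$.

By Itô's formula, the process (3.1) for $X^n$ equals $2n\int\langle X^n-P_CX^n,X^n-c\rangle\,dt$, which is nondecreasing. Lemma 3.3, Proposition 3.5(i) and Gronwall's lemma show that $X^n_t\to Y_t$ in $L^2$, where $Y_0=\xi$. Hence $Y_t$ has law $\gamma_V$. □

**Theorem 6.2** *Consider either (1.5), with $T$ admissible and $C=\mathrm{Fix}(T)$ having nonempty interior, or (5.1) under (Q1) and (Q2), with $C=\Gamma$. If $V$ is strongly convex, or if $C$ is bounded, then $\operatorname{Law}(x_n)\to\gamma_V$ in $\mathcal W_2$. When $C$ is bounded, $V$ need not be convex.*

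*Proof* Both methods have excess $0$. For strongly convex $V$, apply Theorem 4.2 and Lemma 6.1.

Let $C$ be bounded, and let $\Lambda$ be a Lipschitz constant of $B$. Take two copies of (3.12) with $h=1/N$. In each step, apply $I-hPB$, then add Brownian paths in $L$, and finally project onto $C$. Couple these paths by reflection until they meet, as in Lindvall and Rogers [24], and keep the copies equal afterwards.

Until the copies meet, their distance satisfies

$$\varrho_{k+1}\le(1+\Lambda h)\varrho_k+2\sigma\sqrt h\,\eta_k,$$

where the $\eta_k$ are independent standard normal variables. If they have not met after $N$ steps, then

$$0<\operatorname{diam}C+2\sigma\sqrt h\sum_{k<N}(1+\Lambda h)^{-k-1}\eta_k.$$

The Gaussian term has variance at least $4\sigma^2e^{-2\Lambda}$. Hence this event has probability at most some $\vartheta<1$, independent of $N$ and of the starting points. Iterate this bound and let $h\to0$. By Lemma 6.1, the law of any reflected diffusion after time $t$ is within $\vartheta^{\lfloor t\rfloor}$ of $\gamma_V$ in total variation.

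Fix $\tau>0$. By (4.1) and Lemma 2.1, every subsequence of the shifted processes has a further subsequence with $\operatorname{dist}(X^n_t,C)\to0$ in $L^2$ for almost every $t\in[-\tau-1,0]$. Choose such a time $a\le-\tau$, and let $Y^n$ start from $P_CX^n_a$ at time $a$. Proposition 3.5(i) and Gronwall's lemma give $\|X^n_0-Y^n_0\|_2\to0$. Consequently

$$\limsup_n\mathcal W_2(\operatorname{Law}(v_n),\gamma_V)^2\le(\operatorname{diam}C)^2\,\vartheta^{\lfloor\tau\rfloor}.$$

Let $\tau\to\infty$ and use $\|x_{n+1}-v_n\|_2\to0$. □

### 6.2 Biased limits on fixed point sets without interior

**Corollary 6.3** *Let $V$ be strongly convex, and let $L$ have codimension $k\ge1$. Let $\psi:H\to\mathbb R$ be concave, with bounded Lipschitz gradient, and suppose that*

$$\sup_{y,c\in C}\langle\nabla\psi(y),y-c\rangle<k.$$

*Then there are a Lipschitz admissible mapping $T$ with $\mathrm{Fix}(T)=C$ and admissible parameters for which $\operatorname{Law}(x_n)$ converges to the probability measure proportional to $e^\psi\gamma_V$.*

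*Proof* Here $q^\perp=k\sigma^2$, so $u=\frac{\sigma^2}{2}P\nabla\psi$ belongs to $\mathcal U$. Components of the drift in $L^\perp$ do not enter (3.1). Thus $B-u$ defines the same diffusion as the gradient of the strongly convex function $V-\frac{\sigma^2}{2}\psi$. Apply Theorem 4.3(i) and Lemma 6.1. □

For example, on $C=[0,1]\times\{0\}\subset\mathbb R^2$, the density proportional to $(\varepsilon+y)e^{-2V(y,0)/\sigma^2}$ occurs as a limit for every $\varepsilon>0$. Without noise, all the corresponding mappings $T$ lead to the same point, the minimizer of $V$ on $C$.

## References

1. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
2. Yamada, I., Ogura, N.: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer. Funct. Anal. Optim. **25**, 619–655 (2004)
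3. Maingé, P.E.: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74–79 (2010)
4. Tian, M., Jin, X.: A general iterative method for quasi-nonexpansive mappings in Hilbert space. J. Inequal. Appl. **2012**, 38 (2012)
5. Liu, X., Chen, Z., Xiao, Y.: General viscosity approximation methods for quasi-nonexpansive mappings with applications. J. Inequal. Appl. **2019** (2019)
6. Moudafi, A., Al-Shemas, E.: Simultaneous iterative methods for split equality problem. Trans. Math. Program. Appl. **1**, 1–11 (2013)
7. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
8. Tanaka, H.: Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. **9**, 163–177 (1979)
9. Cépa, E.: Problème de Skorohod multivoque. Ann. Probab. **26**, 500–532 (1998)
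10. Słomiński, L.: On approximation of solutions of multidimensional SDE's with reflecting boundary conditions. Stoch. Process. Appl. **50**, 197–219 (1994)
11. Bubeck, S., Eldan, R., Lehec, J.: Sampling from a log-concave distribution with projected Langevin Monte Carlo. Discrete Comput. Geom. **59**, 757–783 (2018)
12. Lamperski, A.: Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. Proc. Mach. Learn. Res. **134** (2021)
13. Brosse, N., Durmus, A., Moulines, É., Pereyra, M.: Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. Proc. Mach. Learn. Res. **65**, 319–342 (2017)
14. Darapaneni, N.: Zero temperature versus long time for diffusions driven by metric projections onto convex sets. arXiv:2610.35145 (2026)
15. Răşcanu, A.: Deterministic and stochastic differential equations in Hilbert spaces involving multivalued maximal monotone operators. Panam. Math. J. **6**, 83–119 (1996)
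16. Bensoussan, A., Răşcanu, A.: Stochastic variational inequalities in infinite dimensional spaces. Numer. Funct. Anal. Optim. **18**, 19–54 (1997)
17. Barbu, V., Da Prato, G., Tubaro, L.: Kolmogorov equation associated to the stochastic reflection problem on a smooth convex set of a Hilbert space. Ann. Probab. **37**, 1427–1458 (2009)
18. Nualart, D., Pardoux, É.: White noise driven quasilinear SPDEs with reflection. Probab. Theory Relat. Fields **93**, 77–89 (1992)
19. Ambrosio, L., Savaré, G., Zambotti, L.: Existence and stability for Fokker–Planck equations with log-concave reference measure. Probab. Theory Relat. Fields **145**, 517–564 (2009)
20. Bénilan, P.: Équations d'évolution dans un espace de Banach quelconque et applications. Thèse, Orsay (1972)
21. Katzenberger, G.S.: Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. **19**, 1587–1628 (1991)
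22. Hartmann, C., Neureither, L., Sharma, U.: Realisation of constraints in underdamped Langevin dynamics. arXiv:2604.02129 (2026)
23. Da Prato, G., Zabczyk, J.: Stochastic Equations in Infinite Dimensions, 2nd edn. Cambridge University Press, Cambridge (2014)
24. Lindvall, T., Rogers, L.C.G.: Coupling of multidimensional diffusions by reflection. Ann. Probab. **14**, 860–872 (1986)
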